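# The Switching Cost of Markov Games with General Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player in an unknown zero-sum Markov game can achieve $\sqrt K$ regret over $K$ episodes with only $\operatorname{polylog}K$ policy switches, provided that her function class has small eluder dimension and she sees the opponent's actions. We determine the switching cost without these two hypotheses. Suppose she has $A\le K$ actions and a value-closed class with log-covering number $d$. Up to factors polynomial in $d$, the horizon and $\log K$, the optimal worst-case regret with $m$ switches is
$$\sqrt{AK}+\frac Km\min\Big\{1,\frac Am\Big\}.$$
For a constant number of actions, $K^{1/4}$ switches are therefore necessary and sufficient for $\sqrt K$ regret. The upper bound uses no eluder dimension, never observes the opponent's actions, and holds against any adaptive opponent. The lower bound applies as soon as either hypothesis is dropped, and in particular to linear games with hidden actions. We also show that $\sqrt K$ regret is possible with only $\operatorname{polylog}K$ changes at each individual state. This gives polylogarithmic switching cost in tabular games with hidden actions.

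## 1 Introduction

Deploying a policy is often much more expensive than running it, so a useful learning algorithm should change its policy rarely. This is hardest in competitive environments, where an opponent can exploit a policy for as long as it stays deployed.

Kong, Salakhutdinov, Wang and Yang (2021) introduced low-switching reinforcement learning (RL) with general function approximation. Their Theorem 5 treats zero-sum Markov games against an adversary and obtains $\sqrt K$ regret with $\operatorname{polylog}K$ switches. The algorithm scores each observed triple of a state and two actions, and switches when enough information has accumulated. It needs the opponent's actions to compute the scores, and a bounded eluder dimension to control their sum. The authors identify the eluder dimension as a limitation, and suggest that switching on information gain should work much more widely. This leads to the question:

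*How often must a learner change her policy to secure the value of an unknown game?*

We answer it for value-closed function classes. The table gives the number of switches needed for $\sqrt K$ regret, ignoring polynomial factors in the problem parameters and $\log K$. Bold entries are proved here.

| Setting | Opponent's actions seen | Opponent's actions hidden |
|---|---|---|
| Tabular | polylog $K$ | **polylog** $K$ |
| Closed class, small eluder dimension (e.g. linear games) | polylog $K$ | $\mathbf{K^{1/4}}$ |
| Closed class, any eluder dimension | $\mathbf{K^{1/4}}$ | $\mathbf{K^{1/4}}$ |
| Complete class, small eluder dimension | polylog $K$ | **exponential regret at any budget** |

Our contributions are as follows.

- **Upper bound.** We give an algorithm with at most $m$ switches and expected regret $\widetilde O\big(H^3d\sqrt{AK}+H^7d^5\frac Km\min\{1,\frac Am\}\big)$, where $H$ is the horizon (Theorem 2). It plays Markov policies. Nothing depends on the number of states or of opponent actions.
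- **Lower bound.** The dependence on $K$, $A$ and $m$ is optimal (Theorem 3). The hard games have only $O(\log K)$ unknown bits. So a rule that switches once per constant amount of information cannot work in games in general.
- **Local switching cost.** The same framework attains $\sqrt K$ regret with polylogarithmically many changes at every state (Theorem 4).

### 1.1 Closely Related Work

**RL with Low Switching Cost.** Local and global switching costs were introduced by Bai et al. (2019). Xiong, Wang and Yang (2023) extend polylogarithmic switching to a broad family of problems, including games, under an eluder condition and with both players' actions observed. Qiao and Wang (2024) study tabular self-play, in which the learner controls both players.

**Markov Games.** Regret bounds with function approximation and observed actions are due to Xie et al. (2020), Jin, Liu and Yu (2022) and Huang et al. (2022). For tabular games with hidden actions, Tian et al. (2021) obtained $K^{2/3}$ regret, Liu et al. (2026a) gave opponent-dependent bounds, and Liu et al. (2026b) reached $\sqrt K$. Appel and Kosoy (2025) obtained $\sqrt K$ regret in a related robust setting by letting hypotheses bet on observations. To our knowledge, these works on hidden actions do not bound the number of switches.

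**Techniques.** We eliminate policy–value pairs as in Jiang et al. (2017), a constant fraction at a time as in the halving algorithm (Littlestone, 1988). Our tests use importance weights with a variance correction, as in Auer et al. (2002). Lemma 1 is a form of the total-sensitivity bound (Langberg and Schulman, 2010), applied to value functions instead of data points. Lemma 2 uses the variational formula for tail averages of Rockafellar and Uryasev (2000). The volume argument for Theorem 1(b) is a relative of determinant doubling (Abbasi-Yadkori et al., 2011) and of the online sensitivity bound of Kong et al. The lower bound is in the spirit of adversary arguments for equivalence queries (Angluin, 1990).

## 2 Preliminaries

### 2.1 Episodic Markov Game

A game has a countable state space $\mathcal S$, finite action sets $\mathcal A$ and $\mathcal B$, horizon $H$ and initial state $s_1$. Let $A=|\mathcal A|$. At step $h$ in state $s$, the learner and the opponent simultaneously choose $a$ and $b$. Writing $z=(s,a,b)$, the learner receives a possibly random reward in $[0,1]$ with mean $r_h(z)$, and the next state has law $P_h(\cdot\mid z)$.

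For $V:\mathcal S\to\mathbb R$, put $\mathcal T_hV=r_h+P_hV$. The minimax values are given by $V^*_{H+1}=0$ and
$$Q_h^*=\mathcal T_hV^*_{h+1},\qquad V_h^*=\operatorname{val}Q_h^*,\qquad \operatorname{val}f(s):=\max_{p\in\Delta(\mathcal A)}\min_b\sum_ap(a)f(s,a,b).$$

In episode $k$ the learner announces a randomized Markov policy $\pi^k$. The opponent knows the game, the past and $\pi^k$, and chooses any policy, possibly history-dependent. Let $J^k$ be the expected return of this pair of policies. Unless stated otherwise, the learner observes only the states, her own actions and her rewards. As in Kong et al.,
$$\operatorname{Regret}(K)=\sum_{k=1}^K\big(V_1^*(s_1)-J^k\big).$$
A *switch* is an index $k$ with $\pi^{k+1}\ne\pi^k$. We assume $K\ge2$ is known, and $\widetilde O$ hides factors polylogarithmic in $HK$.

### 2.2 Function Class

The learner is given a class $\mathcal F$ of functions $\mathcal S\times\mathcal A\times\mathcal B\to[0,H+1]$. Let $\mathcal N(\mathcal F,\cdot)$ be its sup-norm covering number, and let $d=\max\{1,\log_2\mathcal N(\mathcal F,1/K)\}$. We use the game version of the assumption of Wang, Salakhutdinov and Yang (2020) and Kong et al.

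**Assumption 1 (Value Closedness).** $\mathcal T_hV\in\mathcal F$ for every $h$ and every $V:\mathcal S\to[0,H]$.

This covers tabular games, linear games, and low-rank games whose unknown features lie in a given class. The analysis needs only two consequences, which we state with a tolerance $\varepsilon\ge0$.

A *candidate* $g$ consists of a Markov policy $\pi^g$ and promised values $V_h^g:\mathcal S\to[0,H]$, with $V_{H+1}^g=0$.

**Assumption 2 (Realizability).** A known finite set $\mathcal G$ of candidates contains some $g^*$ with $V_1^{g^*}(s_1)\ge V_1^*(s_1)-\varepsilon$ and
$$V_h^{g^*}(s)\le\sum_a\pi_h^{g^*}(a\mid s)\,\mathcal T_hV_{h+1}^{g^*}(s,a,b)+\varepsilon\qquad\text{for all }h,s,b.$$
We write $L=\log(2|\mathcal G|)$ and $v^*=V_1^{g^*}(s_1)$.

**Assumption 3 (Transition Dimension).** There is a known $D\ge1$ with the following property. If, for some $h$, triples $z_1,\dots,z_n$ and functions $u_1,\dots,u_n:\mathcal S\to[0,H]$ satisfy
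$$P_hu_i(z_i)>\varepsilon+\sum_{j\ne i}P_hu_j(z_i)\qquad\text{for all }i,\tag{1}$$
then $n\le D$.

**Proposition 1.** *Assumption 1 implies Assumptions 2 and 3 with $\varepsilon=2/K$, $D=d$ and $L=O(Hd)$. Assumption 3 also holds, for every $\varepsilon\ge0$, if each $P_h$ has rank at most $D$.*

## 3 Algorithmic Framework

### 3.1 Lazy Aggregation Procedure

At each state we average the recommendations of the candidates that promise the most there. When a candidate is discredited, the obvious response is to recompute the average, which costs a switch. But the average lies in $\mathbb R^{A+1}$, and it can usually be rewritten as a combination of the remaining candidates. In that case we keep the policy and change only the weights with which the candidates are tested.

An *epoch* receives a nonempty pool $\mathcal U\subseteq\mathcal G$ of size $U$ and sets
$$\ell=\frac{U}{32HD},\qquad \kappa=\frac{8HA}{\gamma\ell}.$$
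The number $\ell$ need not be an integer. The exploration rate $\gamma\le1/2$ and the confidence level $\iota$ are fixed in Appendix A.

For each step $h$ the epoch keeps an *active set* $G_h$, initially $\mathcal U$. For each pair $(g,h)$ it keeps two scores, initially zero. All updates take place between episodes. We omit the index $h$ from the weights below.

**Selecting.** A *stage* of step $h$ begins with the epoch, and again whenever more than $\ell/2$ candidates have left $G_h$ since the previous stage began. At that moment we select the top $\ell$ active candidates at each state $s$. Formally, we fix a threshold $q(s)\in[0,H]$ and weights $t_g(s)\in[0,1]$, $g\in G_h$, with sum $\ell$, such that
$$t_g(s)=1\ \text{ if }V_h^g(s)>q(s),\qquad t_g(s)=0\ \text{ if }V_h^g(s)<q(s).$$

**Aggregating.** To *refresh* a pair $(h,s)$, record the current active set as $G_h^\circ(s)$ and set
$$Z(s)=\sum_{g\in G_h^\circ(s)}t_g(s),\qquad \alpha_g(s)=\frac{t_g(s)}{Z(s)}\ \text{ for }g\in G_h^\circ(s),$$
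with $\alpha_g(s)=0$ for the other candidates. Then put
$$\bar V_h(s)=\sum_g\alpha_g(s)V_h^g(s),\qquad \bar\pi_h(\cdot\mid s)=\sum_g\alpha_g(s)\pi_h^g(\cdot\mid s),$$
and $\bar V_{H+1}=0$. The deployed policy is $\pi_h(a\mid s)=(1-\gamma)\bar\pi_h(a\mid s)+\gamma/A$.

Every state of step $h$ is refreshed when a stage of that step begins. Further refreshes are ordered by a *refresh rule*, specified later. By the definition of a stage, $\ell/2\le Z(s)\le\ell$.

**Reweighting.** Let $x_g(s)=\big(\pi_h^g(\cdot\mid s),V_h^g(s)/H\big)\in\mathbb R^{A+1}$. Before each episode, choose weights $w_g(s)\in[0,2\alpha_g(s)]$ that vanish outside the current $G_h$ and minimize
$$e_h(s)=\Big\|\sum_g\big(w_g(s)-\alpha_g(s)\big)x_g(s)\Big\|_1 .$$
The pair $(h,s)$ is *stale* if this minimum exceeds $1/K$. We have $\alpha_g\le2/\ell$ and $\|x_g\|_1\le2$, and taking $w_g=\alpha_g$ on $G_h$ is feasible. Hence
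$$w_g(s)\le\frac4\ell,\qquad e_h(s)\le\frac{4\,|G_h^\circ(s)\setminus G_h|}{\ell}.\tag{2}$$

**Testing.** Suppose step $h$ of an episode produces $(s,a,r,s')$. Put
$$\rho_g=w_g(s)\frac{\pi_h^g(a\mid s)}{\pi_h(a\mid s)},\qquad c_g=\frac{2H\gamma}{A}\,w_g(s)\sum_{a'}\frac{\pi_h^g(a'\mid s)}{\pi_h(a'\mid s)},$$
$$X_g=\rho_g\big(V_h^g(s)-r-V_{h+1}^g(s')\big),\qquad Y_g=\rho_g\big(V_{h+1}^g(s')-\bar V_{h+1}(s')\big).$$
Add $X_g-c_g-\varepsilon w_g(s)$ to the first score of $(g,h)$ and $Y_g-c_g-\varepsilon w_g(s)$ to the second. If either score exceeds $\kappa\iota$, remove $g$ from $G_h$.

If the first score exceeds $\kappa\iota$, we call $g$ *refuted*, since it has broken its own promise. A large second score only means that $g$ expects more from the future than the aggregate does. This can happen to $g^*$, so it does not count as a refutation.

> **Algorithm 1: Epoch$(\mathcal U)$**
>
> While $|\bigcap_hG_h|>U/2$:
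> 1. Begin any stages that are due, and apply the refresh rule.
> 2. Compute the weights $w$, and play $\pi$ for one episode.
> 3. Update the scores and the active sets.
>
> Delete the refuted candidates from $\mathcal U$. If there are fewer than $U/4$, delete arbitrary further candidates until at least $U/4$ are gone.

### 3.2 Algorithmic Framework with Lazy Aggregation

A *run with target $v>0$* starts from the pool $\{g:V_1^g(s_1)\ge v\}$ and executes epochs one after another. It *fails* when the pool is empty. A run with target $v\le0$ is *idle*: it plays one fixed policy and never fails.

Targeting the largest surviving promise would let the opponent force many tiny decreases of the target. We lower the target geometrically instead. Earlier episodes, which were played at higher targets, pay for any overshoot.

> **Algorithm 2**
>
> Play one idle episode and set $\bar v=H$. For $n=1,2,4,\dots$ with $n<K$, treat episodes $n+1,\dots,\min\{2n,K\}$ as a block:
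> 1. For $i=0,1,2,\dots$, execute a run with target $\bar v-2^i/K$, moving to the next $i$ when it fails. Stop as soon as the block ends.
> 2. If the last run started had index $i\ge1$, set $\bar v\leftarrow\bar v-2^{i-1}/K$.

### 3.3 Theoretical Guarantee

Let $e_h^k$ be the function $e_h$ in force in episode $k$, with $e_h^k=0$ in idle episodes.

**Theorem 1.** *Under Assumptions 2 and 3, the following hold for any refresh rule.*

*(a) The regret satisfies*
$$\mathbb E\operatorname{Regret}(K)\le\widetilde O\big(\sqrt{H^5DLAK}\big)+O(HK\varepsilon)+2H\,\mathbb E\sum_{k,h}e_h^k(s_h^k).$$

*(b) For each $(h,s)$, the refreshes of $(h,s)$ divide time into intervals. The pair becomes stale in at most $\beta=\widetilde O(HDLA)$ of them.*

Here is a sketch of the proof; Appendix B has the details. Summed over candidates, $X_g+Y_g$ estimates the Bellman error of $\bar V$, up to $e_h$ and the cost of exploration. All scores are capped, so each epoch nearly earns its target.

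Assumption 3 ensures that the top-$\ell$ average dominates most candidates under every transition. Most removals are therefore refutations, and the pool shrinks geometrically without losing $g^*$. For part (b), each time a state becomes stale, a convex body in $\mathbb R^{A+1}$ loses half of its volume.

## 4 Optimal Switching Cost with Value Closedness

### 4.1 Algorithm Design

Let $M=\widetilde O(L)$ be the bound on the number of epochs given in Appendix A. For a budget $m$, the **global rule** refreshes all pairs $(h,s)$ together whenever one of the following occurs:

1. A stage of some step begins.
2. Some $G_h$ has lost more than $2HMU/m$ candidates since the last refresh.
3. $\lceil3K/m\rceil$ episodes have passed since the last refresh.

### 4.2 Theoretical Guarantee

**Theorem 2.** *Let $1\le m\le K$. Under Assumptions 2 and 3 there is a learner that never observes the opponent's actions, always makes at most $m$ switches, and against every opponent satisfies*
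$$\mathbb E\operatorname{Regret}(K)\le\widetilde O\Big(\sqrt{H^5DLAK}+H^5D^3L^2\,\frac Km\min\Big\{1,\frac Am\Big\}\Big)+O(HK\varepsilon).$$
*Under Assumption 1 the bound is*
$$\widetilde O\Big(H^3d\sqrt{AK}+H^7d^5\,\frac Km\min\Big\{1,\frac Am\Big\}\Big).$$

The two factors of $1/m$ have different origins. By the second trigger, a visit to a stale state costs about $1/m$. By the third trigger and Theorem 1(b), each state is stale for about an $A/m$ fraction of the time. Assumption 3 prevents the opponent from always steering play towards the states that are currently stale.

### 4.3 Lower Bound

**Theorem 3.** *Let $A\ge2$ and $1\le m\le K$. In each setting below there is a family of games with $H=2$ and $A$ actions per player, and a class $\mathcal F$ with $d=O(\log K)$ that is closed for all of them, with the following property. Every learner making at most $m$ switches has, for some game and opponent,*
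$$\mathbb E\operatorname{Regret}(K)=\Omega\Big(\frac Km\min\Big\{1,\frac Am\Big\}\Big).$$

*(a) The opponent's actions are observed, and rewards are deterministic.*

*(b) The opponent's actions are hidden, and rewards are Bernoulli. The games are linear in known bounded features of dimension $O(\log K)$.*

For $A\le K$, a bandit with one better arm is a game with a dummy opponent and a closed class with $d=O(\log K)$. It forces regret $\Omega(\sqrt{AK})$ (Auer et al., 2002). Together with Theorems 2 and 3, this gives the rate in the abstract. Up to $\operatorname{poly}(d,H,\log K)$ factors, the number of switches necessary and sufficient for regret $\sqrt{AK}$ is
$$\min\big\{(AK)^{1/4},\ \sqrt{K/A}\big\}.$$

**Remark 1.** The class in (b) has polylogarithmic eluder dimension. Its Bernoulli rewards can be replaced by a random transition to a winning or a losing state. If the opponent's actions were revealed, Theorem 5 of Kong et al. would then give $\operatorname{polylog}K$ switches. Hiding the actions thus raises the switching cost exponentially while preserving the $\sqrt K$ rate. Even in feature dimension five, the construction gives regret $\Omega(K/m^4)$.

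## 5 Application to Other Settings

### 5.1 Local Switching Cost and Tabular Games

The **local rule** refreshes exactly the stale pairs before each episode.

**Theorem 4.** *Under Assumptions 2 and 3, the local rule has expected regret $\widetilde O(\sqrt{H^5DLAK})+O(HK\varepsilon)$. For every $(h,s)$, the distribution $\pi_h^k(\cdot\mid s)$ changes at most $\widetilde O(HDLA)$ times.*

*In particular, in a game with $S$ states and hidden opponent actions, expected regret $\widetilde O(H^3SA\sqrt K)$ is achievable with $\widetilde O(H^3S^3A^2)$ switches.*

### 5.2 Value Completeness

With observed actions, Kong et al. need only completeness in place of closedness. With hidden actions this is not enough, whatever the switching budget.

**Proposition 2.** *For every $H\ge2$ there is a family of games with two actions per player, and classes $\mathcal F_1,\dots,\mathcal F_H$ with $\mathcal F_{H+1}=\{0\}$, such that:*

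- *Each $\mathcal F_h$ has at most $2^{H-1}$ elements and lies in a linear space of dimension $O(H)$.*
- *In every game, $Q_h^*\in\mathcal F_h$, and $\mathcal T_h(\operatorname{val}f)\in\mathcal F_h$ for all $f\in\mathcal F_{h+1}$.*
- *With hidden actions and $K\le2^{H-2}$, every learner has expected regret at least $K/(2H)$ for some game and opponent.*

## 6 Discussions

### 6.1 Switching and Information

In Theorem 3 the opponent defeats each deployed policy while ruling out only one of many hypotheses. The learner must respond even though she has learned almost nothing. Theorem 4 locates the difficulty: no single state needs many updates, but the opponent can make different states need them at different times.

### 6.2 Limitations and Future Works

Our algorithm enumerates the candidates and updates their scores after every episode. It limits deployments, but it is not computationally efficient. We have not optimized the powers of $d$ and $H$, or the tabular bounds.

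The lower bound uses the opponent's knowledge of the announced policy, as the protocol of Kong et al. allows. An oblivious opponent may require fewer switches. For linear games of a fixed dimension at least five with hidden actions, our results place the switching exponent between $1/8$ and $1/4$. Its exact value is open.

## A Parameter Setting

There are at most $1+\log_2K$ blocks, each with at most $2+\log_2(HK)$ runs. A completed epoch deletes at least a quarter of its pool. So the number of epochs, counting each idle stretch as one, is always at most
$$M=1+(1+\log_2K)\big(2+\log_2(HK)\big)\big(1+\log_{4/3}|\mathcal G|\big).$$

While an epoch continues, each $G_h$ has lost fewer than $U/2$ candidates. In particular $|G_h|\ge\ell$, so the selection step is well defined. Each new stage requires more than $\ell/2$ losses, so a step has at most $1+U/\ell\le33HD$ stages per epoch. We set
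$$\iota=\ln(18HK^2),\qquad\gamma=\sqrt{HDMA\iota/K},\qquad\beta=33HDM(A+1)\log_2(1+4K).$$

If $\gamma>1/2$, the trivial bound $HK$ is already $\widetilde O(\sqrt{H^5DLAK})$, and the learner plays one fixed policy. We therefore assume $\gamma\le1/2$.

## B Omitted Proofs

### B.1 Proof of Proposition 1

Let $\mathcal C$ be a $(1/K)$-cover of $\mathcal F$ of size at most $2^d$. Each tuple $(f_1,\dots,f_H)\in\mathcal C^H$ defines a candidate: $V_h^g=\min\{H,\operatorname{val}f_h\}$, and $\pi_h^g(\cdot\mid s)$ is a maximin strategy for $f_h(s,\cdot,\cdot)$. Thus $L=O(Hd)$.

By closedness $Q_h^*\in\mathcal F$, so some tuple has $\|f_h-Q_h^*\|_\infty\le1/K$ for all $h$. For its candidate, $\|V_h^g-V_h^*\|_\infty\le1/K$, and for all $s,b$,
$$V_h^g(s)\le\sum_a\pi_h^g(a\mid s)f_h(s,a,b)\le\sum_a\pi_h^g(a\mid s)\,\mathcal T_hV_{h+1}^g(s,a,b)+\frac2K.$$
This is Assumption 2.

Now suppose (1) holds with $\varepsilon=2/K$. For $I\subseteq[n]$ let $V_I=\max_{i\in I}u_i$, with $V_\emptyset=0$. If $i\in I\setminus I'$, then
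$$\mathcal T_hV_I(z_i)-\mathcal T_hV_{I'}(z_i)\ge P_hu_i(z_i)-\sum_{j\ne i}P_hu_j(z_i)>\frac2K.$$
So the $2^n$ functions $\mathcal T_hV_I\in\mathcal F$ need distinct elements of $\mathcal C$, and $n\le d$.

Finally, (1) makes the matrix $(P_hu_j(z_i))_{i,j}$ strictly diagonally dominant, hence invertible. So $n$ is at most the rank of $P_h$. ∎

### B.2 Consequences of Assumption 3

**Lemma 1.** *Let $u_1,\dots,u_n:\mathcal S\to[0,H]$ and $\ell>0$. At most $4D\ell$ indices $i$ admit a triple $z_i$ with*
$$P_hu_i(z_i)>\varepsilon+\frac1\ell\sum_{j=1}^nP_hu_j(z_i).$$

*Proof.* If $\ell\le1$, no such index exists. Otherwise, suppose there are $n'$ such indices, and sample each of them independently with probability $1/(2\ell)$. Keep a sampled index $i$ if
$$\sum_{j\ne i,\ j\text{ sampled}}P_hu_j(z_i)\le\frac1\ell\sum_{j=1}^nP_hu_j(z_i).$$
By Markov's inequality, a sampled index is kept with probability at least $1/2$. The kept indices satisfy (1), so there are at most $D$ of them. Taking expectations gives $n'/(4\ell)\le D$. ∎

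**Lemma 2 (Domination).** *Fix an epoch and $h<H$. Let $G$ be the active set of step $h+1$ at the end of the epoch. All but at most $4D\ell$ candidates $g\in G$ satisfy*
$$P_hV_{h+1}^g(z)\le P_h\bar V_{h+1}(z)+\varepsilon$$
*for every $z$ and every function $\bar V_{h+1}$ used in the epoch.*

*Proof.* Define
$$W(s)=\min_{q\in[0,H]}\Big\{q+\frac1\ell\sum_{g\in G}\big(V_{h+1}^g(s)-q\big)_+\Big\}.$$
In any episode of the epoch, $G\subseteq G_{h+1}^\circ(s)$ and $Z(s)\le\ell$. The selection rule gives $t_g\,(V_{h+1}^g-q)=(V_{h+1}^g-q)_+$. Hence
$$\bar V_{h+1}(s)=q(s)+\frac1{Z(s)}\sum_{g\in G_{h+1}^\circ(s)}\big(V_{h+1}^g(s)-q(s)\big)_+\ge W(s).$$
Let $q^*(s)$ attain the minimum defining $W(s)$, and put $u_g=(V_{h+1}^g-q^*)_+$. Pointwise,
$$V_{h+1}^g-\bar V_{h+1}\le V_{h+1}^g-W\le u_g-\frac1\ell\sum_{g'\in G}u_{g'}.$$
Apply $P_h$ and Lemma 1. ∎

**Lemma 3.** *Let $\Sigma_1,\dots,\Sigma_n\subseteq\mathcal S$, with each state in at most $\beta$ of the sets. Then*
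$$\sum_{j=1}^n\sup_zP_h(\Sigma_j\mid z)\le\frac{n\varepsilon}H+4D\beta(1+\ln n).$$

*Proof.* Order the suprema as $p_1\ge\dots\ge p_n$, and take $u_j=H\mathbf 1_{\Sigma_j}$. Then $\sum_jP_hu_j\le H\beta$. By Lemma 1, $p_j>\varepsilon/H+\beta/\ell$ implies $j\le4D\ell$. Letting $\ell$ increase to $j/(4D)$ gives $p_j\le\varepsilon/H+4D\beta/j$. Sum over $j$. ∎

### B.3 Proof of Theorem 1

#### B.3.1 Counting Stale Intervals

Fix $(h,s)$ and a stage, so that $t_g=t_g(s)$ and $x_g=x_g(s)$ are fixed. Let $\mathbb B$ be the $\ell_1$-ball of radius $\ell/(2K)$ in $\mathbb R^{A+1}$. For an active set $G$, define the symmetric convex body
$$\mathcal K(G)=\mathbb B+\sum_{g\in G}t_g[-x_g,x_g].$$
Since $\sum_gt_g\|x_g\|_1\le2\ell$, we have $\mathbb B\subseteq\mathcal K(G)\subseteq(1+4K)\mathbb B$.

Suppose $(h,s)$ is stale, with recorded set $G^\circ$ and current active set $G$. Let $y=\sum_{g\in G^\circ\setminus G}t_gx_g$. We claim that $y\notin\mathcal K(G)$. Otherwise there are $\sigma_g\in[-1,1]$ with
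$$\Big\|y-\sum_{g\in G}\sigma_gt_gx_g\Big\|_1\le\frac{\ell}{2K}.$$
The feasible weights $w_g=(1+\sigma_g)\alpha_g$, $g\in G$, would then give $e_h(s)\le\ell/(2KZ(s))\le1/K$, a contradiction.

It follows that every chord of $\mathcal K(G)$ parallel to $y$ is shorter than $2\|y\|_2$. Indeed, if $p$ and $p+2y$ were both in the body, symmetry and convexity would put $y$ in it. Adding the segment $[-y,y]$ lengthens each such chord by $2\|y\|_2$. Since $\mathcal K(G^\circ)\supseteq\mathcal K(G)+[-y,y]$, Fubini's theorem gives
$$\operatorname{vol}\mathcal K(G^\circ)\ge2\operatorname{vol}\mathcal K(G).$$

Every set recorded later in the stage is contained in $G$. So each stale interval halves the volume, and the stage has at most $(A+1)\log_2(1+4K)$ of them. Step $h$ has at most $33HDM$ stages in total. This proves part (b). ∎

#### B.3.2 Analysis of the Tests

Write $\mathbb E'$ for expectation conditional on everything up to the current state $s$ and the opponent's current action $b$. Moves are simultaneous, so under $\mathbb E'$ the learner's action still has law $\pi_h(\cdot\mid s)$. Thus
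$$\mathbb E'X_g=w_g(s)\Big(V_h^g(s)-\sum_a\pi_h^g(a\mid s)\,\mathcal T_hV_{h+1}^g(s,a,b)\Big),\tag{3}$$
$$\mathbb E'Y_g=w_g(s)\sum_a\pi_h^g(a\mid s)\,P_h\big(V_{h+1}^g-\bar V_{h+1}\big)(s,a,b).\tag{4}$$

Call $g\in\mathcal U$ *unlucky* in an epoch if, for some step $h$ and some $R\in\{X,Y\}$, the running sum of $R_g-\mathbb E'R_g-c_g$ over the epoch ever exceeds $\kappa\iota$. Let $\mathcal E$ be the event that, in every epoch, at most $U/8$ candidates are unlucky and $g^*$ is not among them.

**Lemma 4.** $\Pr(\mathcal E)\ge1-1/K$.

*Proof.* By (2) and $\pi_h(a\mid s)\ge\gamma/A$, we have $|R_g|\le2H\rho_g\le\kappa$. Also
$$\mathbb E'R_g^2\le4H^2w_g(s)^2\sum_a\frac{\pi_h^g(a\mid s)^2}{\pi_h(a\mid s)}\le\frac{16H^2}{\ell}w_g(s)\sum_a\frac{\pi_h^g(a\mid s)}{\pi_h(a\mid s)}=\kappa c_g.$$
Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
$$\mathbb E'\exp\big((R_g-\mathbb E'R_g-c_g)/\kappa\big)\le1.$$

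Condition on the history at the start of an epoch. By the maximal inequality for nonnegative supermartingales, each candidate is unlucky with probability at most $2He^{-\iota}$. By Markov's inequality, more than $U/8$ candidates are unlucky with probability at most $16He^{-\iota}$. There are at most $K$ epochs, and $18HKe^{-\iota}=1/K$. ∎

**Lemma 5.** *On $\mathcal E$, no run with target $v\le v^*$ fails.*

*Proof.* Idle runs never fail. Any other such run starts with $g^*$ in its pool. By (3) and Assumption 2, $\mathbb E'X_{g^*}\le\varepsilon w_{g^*}(s)$, so on $\mathcal E$ the candidate $g^*$ is never refuted. It remains to show that every completed epoch refutes at least $U/4$ candidates, so that no arbitrary deletion occurs.

At least $U/2$ candidates have left some active set by the end of the epoch. Take one of them, $g$, that is neither refuted nor unlucky. Let $h$ be the largest step at which it was removed. The removal was caused by its second score. Since $Y_g=0$ at step $H$, we have $h<H$. By the choice of $h$, the candidate belongs to the final $G_{h+1}$.

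As $g$ is not unlucky, $\mathbb E'Y_g>\varepsilon w_g(s)$ at step $h$ of some episode. By (4), $g$ is one of the exceptions in Lemma 2. Over all steps there are at most $4HD\ell=U/8$ exceptions. Hence at least $U/2-U/8-U/8=U/4$ candidates are refuted. ∎

#### B.3.3 Regret Decomposition

Let $v^k$ be the target in force in episode $k$, with $v^k=0$ in idle episodes. By Assumption 2,
$$\operatorname{Regret}(K)\le K\varepsilon+\sum_k(v^*-v^k)+\sum_k(v^k-J^k).\tag{5}$$

**Lemma 6.** *On $\mathcal E$, $\sum_k(v^*-v^k)\le H+1$.*

*Proof.* The value $\bar v$ is either $H$ or the target of a failed run, so $\bar v\ge v^*$ by Lemma 5. We show that whenever a block has ended after $n$ episodes,
$$\sum_{k\le n}(\bar v-v^k)\le H+\frac nK.$$
This holds for $n=1$. Suppose it holds for $n$, and let the next block have $n'\le n$ episodes and last index $i$.

If $i=0$, then $\bar v$ is unchanged and the sum grows by at most $n'/K$.

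If $i\ge1$, then $\bar v$ drops by $\delta=2^{i-1}/K$, which lowers the first $n$ terms by $n\delta$ in total. Every target in the block is at least the new $\bar v$ minus $\delta$. So the new terms add at most $n'\delta\le n\delta$. ∎

**Lemma 7.** *We have*
$$\mathbb E\sum_k(v^k-J^k)\le\frac{512H^3DMA(\iota+1)}{\gamma}+HK(4\varepsilon+18H\gamma)+2H\,\mathbb E\sum_{k,h}e_h^k(s_h^k).$$

*Proof.* Idle episodes contribute at most zero. In any other episode, $\bar V_1(s_1)\ge v^k$, because it is an average of promises from the pool. Also, $\bar V_1(s_1)-J^k$ is the conditional expectation of the telescoping sum
$$\sum_h\big(\bar V_h(s_h)-r_h-\bar V_{h+1}(s_{h+1})\big).$$

Fix a step, and let $Q(a)=\mathcal T_h\bar V_{h+1}(s,a,b)\in[0,2H]$. The quantity $V_h^g(s)-\langle\pi_h^g,Q\rangle$ is a linear function of $x_g(s)$ whose coefficients are bounded by $2H$ and do not depend on $g$. Therefore
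$$\begin{aligned}
\mathbb E'\big[\bar V_h(s)-r-\bar V_{h+1}(s')\big]
&\le\sum_g\alpha_g(s)\big(V_h^g(s)-\langle\pi_h^g,Q\rangle\big)+2H\gamma\\
&\le\sum_gw_g(s)\big(V_h^g(s)-\langle\pi_h^g,Q\rangle\big)+2He_h(s)+2H\gamma\\
&=\mathbb E'\sum_g(X_g+Y_g)+2He_h(s)+2H\gamma.
\end{aligned}$$
The last line uses (3) and (4).

Since $w_g\le2\alpha_g$ and $\gamma\le1/2$, we have $\sum_gw_g(s)\le2$ and $\sum_gw_g(s)\pi_h^g(a\mid s)\le4\pi_h(a\mid s)$. Hence
$$\sum_g\big(c_g+\varepsilon w_g(s)\big)\le8H\gamma+2\varepsilon.$$
So $\sum_g(X_g+Y_g)$ exceeds the total increase of the scores at this step by at most $16H\gamma+4\varepsilon$.

A score increases by at most $\kappa$ at a time. Once it exceeds $\kappa\iota$ it stops changing, because $w_g$ becomes zero. Thus, for one step and one epoch, the scores total at most
$$2U\kappa(\iota+1)=\frac{512H^2DA(\iota+1)}{\gamma}.$$
Sum over $H$ steps and at most $M$ epochs, and take expectations. ∎

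Outside $\mathcal E$, the sum $\sum_k(v^*-v^k)$ is at most $HK$. By Lemmas 4 and 6 its expectation is therefore at most $2H+1$. Substituting this, Lemma 7 and the value of $\gamma$ into (5) proves part (a) of Theorem 1. ∎

### B.4 Proof of Theorem 2

If $m<100H^2DM$, then $HK=\widetilde O(H^5D^3L^2K/m^2)$, and a fixed policy suffices. Otherwise we use the global rule.

**Switches.** We count the three triggers separately.

- The first trigger, together with the starts of idle stretches, occurs at most $33H^2DM\le m/3$ times.
- The second occurs at most $m/(4HM)$ times per step and epoch, because a step loses fewer than $U/2$ candidates while the epoch continues. This gives at most $m/4$ in total.
- The third occurs at most $m/3$ times.

These events divide the episodes into at most $m$ *phases*, and the policy is constant in each. A phase that is not idle has length at most $\lceil3K/m\rceil\le4K/m$.

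**Cost of a stale visit.** By (2) and the second trigger, for all $k,h,s$,
$$e_h^k(s)\le\bar e:=\frac{256H^2DM}{m}\le3.$$

**Number of stale visits.** Fix $h$. Let $\Sigma_j$ be the set of states that are stale at step $h$ in some episode of phase $j$. By Theorem 1(b), each state lies in at most $\beta$ of these sets.

The stale set of an episode in phase $j$ is determined before that episode begins, and it is contained in $\Sigma_j$. For $h\ge2$, the conditional probability of entering it is therefore at most $\sup_zP_{h-1}(\Sigma_j\mid z)$, whatever the opponent does. Lemma 3 holds for every realization of the sets. So the expected number of stale visits at step $h$ is at most
$$\frac{4K\varepsilon}{H}+\frac{16D\beta(1+\ln m)K}{m}.$$
For $h=1$ the count is at most $4\beta K/m$, since $s_1$ is fixed. In all cases it is also at most $K$.

**Conclusion.** A visit that is not stale has $e_h^k\le1/K$. Therefore
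$$2H\,\mathbb E\sum_{k,h}e_h^k(s_h^k)\le2H^2+24HK\varepsilon+2H^2\bar eK\min\Big\{1,\frac{16D\beta(1+\ln m)}m\Big\}.$$
Substitute $\bar e=\widetilde O(H^2DL/m)$ and $\beta=\widetilde O(HDLA)$, and apply Theorem 1(a). Proposition 1 gives the bound under closedness. ∎

### B.5 Proof of Theorem 3

**The games.** Let
$$A'=\min\{A-1,\,2(m+1)\},\qquad S=\lceil2(m+1)/A'\rceil,\qquad N=SA',$$
so that $2(m+1)\le N\le4(m+1)$. Both players have actions $\{0,\dots,A-1\}$. The learner's actions $1,\dots,A'$ are *risky* and the rest are *safe*.

Step 1 has no reward and leads to a uniformly random state in $[S]$. Step 2 leads to a fixed state. The unknown parameter $\theta$ is one of the $N$ risky pairs $(s,a)$. With $\lambda=1/8$ and $\eta=\lambda/N$, the mean reward at step 2 is
$$r^\theta(s,a,b)=\begin{cases}\frac12,&a\text{ safe},\\[2pt]\frac12+\eta-\mathbf 1\{b=a\}\,\Delta_\theta(s,a),&a\text{ risky}.\end{cases}$$
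Here $\Delta_\theta(\theta)=0$, and $\Delta_\theta(i)\in[\lambda,\frac12]$ for every risky pair $i\ne\theta$.

In (a), take $\Delta_\theta(i)=\lambda\mathbf 1\{i\ne\theta\}$ and deterministic rewards.

In (b), choose unit vectors $\xi_i$ in dimension $O(\log N)$ with pairwise inner products at most $1/2$. Normalized random sign vectors have this property with positive probability. Take $\Delta_\theta(i)=\frac14(1-\langle\xi_i,\xi_\theta\rangle)$ and Bernoulli rewards. Transitions and mean rewards are then linear in the known features
$$\Big(1,\ \ \mathbf 1\{a\text{ risky}\},\ \ \mathbf 1\{a\text{ risky},\,b=a\}\cdot(1,\xi_{(s,a)})\Big).$$

In both cases, let $\mathcal F$ consist of the constants $c\in[0,2]$ and the functions $r^\theta+c$. This class is closed for every game in the family, and $d=O(\log(NK))=O(\log K)$. Playing the pair $\theta$ at its state and a safe action elsewhere shows that
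$$V_1^*(s_1)\ge\frac12+\frac\eta S.$$

**The opponent.** The opponent plays $0$ except as follows. Given $\pi^k$, let $p_{(s,a)}=\pi_2^k(a\mid s)$ for risky pairs. Let $i^k=(s,a)$ maximize $p$, with a fixed tie-breaking rule.

As long as $i^1,\dots,i^k\ne\theta$, the opponent plays $b=a$ at state $s$ of step 2 with probability $\lambda/\Delta_\theta(i^k)$. Then
$$J^k=\frac12+\frac1S\Big(\eta\sum_ip_i-\lambda\max_ip_i\Big)\le\frac12,$$
so the episode has regret at least $\eta/S$. From the first episode with $i^k=\theta$ onward, the opponent plays a minimax policy, and each episode has nonnegative regret.

**Indistinguishability.** Consider the reference game with $\Delta\equiv\lambda$, in which the opponent always attacks $i^k$. Until $i^k=\theta$, the learner's observations in game $\theta$ have the same law as in the reference game. In (a), the attack has probability one and the rewards coincide. In (b), the attack is hidden, and the reward of $i^k$ is Bernoulli with mean $\frac12+\eta-\lambda$ in both games.

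So the event $\theta\notin\{i^1,\dots,i^K\}$ has the same probability in the two games. The set $\{i^1,\dots,i^K\}$ has at most $m+1\le N/2$ elements. Averaging over $\theta$ in the reference game shows that, for some $\theta$, this probability is at least $1/2$. For that $\theta$,
$$\mathbb E\operatorname{Regret}(K)\ge\frac{K\eta}{2S}=\frac{\lambda KA'}{2N^2}\ge\frac{\lambda KA'}{32(m+1)^2}.$$
Since $A'\ge\min\{A,m\}/2$, the theorem follows.

For the last claim of Remark 1, space the $\xi_i$ equally on the unit circle, so that the features have dimension five. Since $1-\cos(2\pi/N)\ge8/N^2$, the same proof applies with $\lambda=2/N^2$. ∎

### B.6 Proof of Theorem 4

A refresh resets $e_h(s)$ to zero, so the local rule keeps $e_h^k\le1/K$ everywhere. Theorem 1(a) then gives the regret bound.

The distribution at $(h,s)$ changes only at the start of a stage or an idle stretch, or at the end of a stale interval. There are at most $33HDM+\beta\le2\beta$ such events.

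In a game with $S$ states, Proposition 1 allows $D=S$. Let $\mathcal G$ contain every candidate whose action distributions lie in a $(1/K)$-net of $\Delta(\mathcal A)$ in $\ell_1$ and whose values lie in a $(1/K)$-grid of $[0,H]$. Then $L=\widetilde O(SAH)$. Rounding a maximin policy and its values gives Assumption 2 with $\varepsilon=3H/K$. Summing the number of changes over the $SH$ pairs bounds the number of switches. ∎

### B.7 Proof of Proposition 2

Let $n=H-1$. The states at step $h$ are the binary strings of length $h-1$. For $h\le n$, the learner's action appends a bit and there is no reward. At a leaf $x\in\{0,1\}^n$, the reward is Bernoulli with mean
$$Q_H^\theta(x,a,b)=1-b\operatorname{dist}(x,\theta)/n.$$
Here $b\in\{0,1\}$, the string $\theta\in\{0,1\}^n$ is unknown, and $\operatorname{dist}$ is Hamming distance.

For $h\le n$, put $Q_h^\theta(x,a,b)=1-\operatorname{dist}(xa,\theta_{1:h})/n$. Let $\mathcal F_h=\{Q_h^\theta:\theta\in\{0,1\}^n\}$. Hamming distance to a fixed string is affine in the bits, so $\mathcal F_h$ lies in a linear space of dimension $O(H)$.

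The first $n$ steps are the same in all the games. In each of them, $\mathcal T_h(\operatorname{val}Q_{h+1}^{\theta'})=Q_h^{\theta'}$ for every $\theta'$ and every $h\le n$. In game $\theta$ we also have $\mathcal T_H0=Q_H^\theta$. This gives completeness and realizability, and $V_1^*(s_1)=1$.

At each leaf $x\ne\theta$, let the opponent play $b=1$ with probability $1/\operatorname{dist}(x,\theta)$. All such leaves then pay Bernoulli rewards with the same mean $1-1/n$. Until the learner visits $\theta$, her observations have the law they would have if every leaf paid this mean.

She visits at most $K\le2^n/2$ leaves. Averaging over $\theta$ shows that, for some $\theta$, she never visits it with probability at least $1/2$. Her expected regret is $1/n$ times the expected number of episodes that end at other leaves, so it is at least $K/(2n)$. ∎
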